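# Non-Universal Limits for the Extreme Eigenvalues of Principal Minors of Wigner Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $W$ be a $p\times p$ real Wigner matrix with sub-Gaussian diagonal, whose off-diagonal entries are copies of a variable $\xi$ with mean 0 and variance 1. Consider the maximum $T_{m,p}$ of the largest eigenvalues of its $m\times m$ principal minors. We prove that, for every law of $\xi$ and for $\log p\ll m\ll p$, the ratio $T_{m,p}/\sqrt{m\log(p/m)}$ converges in probability to $2\kappa/\sqrt{2\kappa-1}$. Here $\kappa\in[1,\infty]$ is the optimal sub-Gaussian variance proxy of $\xi$. Hence the known Gaussian constant 2 is the smallest possible, it is attained only when $\kappa=1$, and matching finitely many Gaussian moments does not bound the limit. In the same range, if $1<\kappa<\infty$, the maximizing eigenvector has a localized part of mass $(\kappa-1)/(2\kappa-1)$. Finally, for bounded $\xi$ and $m$ of order $\log p$, we give a variational formula for the limit. It shows that, for bounded $\xi$, the constant $2\sqrt\kappa$ in the $\varepsilon$-net bound on the norms of the minors cannot be lowered uniformly in $m$.

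## 1 Introduction

Many spectral statistics of a large random matrix depend on the law of the entries only through a few moments. For example, the largest eigenvalue of a $p\times p$ Wigner matrix with centered sub-Gaussian entries and off-diagonal variance 1 is $(2+o_p(1))\sqrt p$; see Füredi and Komlós (1981) and Bai and Yin (1988). In variable selection and sparse principal component analysis, the relevant quantities are instead the extreme eigenvalues over all $m\times m$ principal minors. We ask whether these are universal too.

Cai et al. (2021) proved laws of large numbers for these quantities in Gaussian Wishart and Wigner matrices, for fixed or slowly growing $m$. Fluctuations for fixed $m$ were studied by Feng et al. (2022) and Jiang and Qi (2024). Hu et al. (2023) used an $\varepsilon$-net to obtain upper bounds in a much wider range of $m$. For sample covariance matrices they allowed sub-Gaussian data, and their constant depends on the law only through its fourth moment. For Wigner matrices they assumed $N(0,1)$ entries off the diagonal and $N(0,\eta)$ entries on it. Up to a factor $1+o(1)$, they bounded the maximum $T_{m,p}$ of the largest eigenvalues by

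$$\sqrt{[4(m-1)+2\eta]\log p}\quad(\eta\le2),\qquad \sqrt{2\eta m\log p}\quad(\eta>2).\tag{1.1}$$

Dong et al. (2026) then found the Gaussian limit for every fixed $m$ and every $\eta$. For growing $m$ they proved the following.

*Suppose that the entries are Gaussian, $m\to\infty$ and $m/p\to0$. Then, for every $\eta>0$, $T_{m,p}/\sqrt{m\log(p/m)}\to2$ in probability.*

They remark that universality can fail, but their Wigner theorems concern Gaussian entries. We know of no corresponding limit theorem for other laws.

In this paper, we determine how far (1.1) and the Gaussian limit extend. For $\log p\ll m\ll p$, a sub-Gaussian diagonal and any standardized off-diagonal law, the constant 2 must be replaced by

$$c(\kappa)=\frac{2\kappa}{\sqrt{2\kappa-1}},\qquad \kappa=\sup_{t\ne0}\frac{2\log\mathbb E e^{t\xi}}{t^2}.$$

In particular, the Wigner bound of Hu et al. (2023) has no extension with a constant determined by finitely many moments.

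The excess over 2 is produced by a small set of indices, which we call hubs. In our construction there are of order $\log(p/m)$ hubs, and the other indices of the minor form the bulk. The bulk is selected so that its entries are slightly biased, while the entries joining it to the hubs are biased by a constant amount. The first bias has a Gaussian cost. The second is cheaper by the factor $\kappa$.

The condition $\kappa=1$ is the *sharp sub-Gaussian* condition of Guionnet and Husson (2020). Augeri et al. (2021) and Cook et al. (2023) showed that, when it fails, sufficiently large deviations of the top eigenvalue of the whole matrix are non-universal and involve localized eigenvectors. We borrow from them the splitting of a test vector into localized and delocalized parts. In our problem the effect appears in the typical value, for every $\kappa>1$.

Our lower bounds use a truncated second moment of a likelihood ratio, as in Butucea and Ingster (2013), strengthened by concentration, as in Frieze (1990). Entropy constraints indexed by all subsets of a minor appear, for fixed $m$, in Dong et al. (2026).

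We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean or spectral norm, and $a\ll b$ for $a=o(b)$. Limits are taken as $p\to\infty$, and "with high probability" means with probability tending to 1.

Section 2 fixes the model. Section 3 states three theorems and two corollaries. The theorems are proved in Section 4 and the corollaries in the supplementary materials.

## 2 Problem Setting

Let $W=(w_{ij})$ be a $p\times p$ symmetric matrix with independent entries on and above the diagonal. For $i<j$, the $w_{ij}$ are copies of a variable $\xi$ with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$. The $w_{ii}$ are copies of a sub-Gaussian variable, for example $N(0,\eta)$ or 0. Neither law depends on $p$. With $W_S=(w_{ij})_{i,j\in S}$, define

$$T_{m,p}=\max_{|S|=m}\lambda_1(W_S),\qquad V_{m,p}=\min_{|S|=m}\lambda_m(W_S),\qquad L=\log(p/m),$$

where eigenvalues are listed in decreasing order. Thus $T_{m,p}$ is the maximum of $u^\top Wu$ over the set $\Sigma_m$ of unit vectors with at most $m$ nonzero coordinates.

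Put

$$\psi(t)=\log\mathbb Ee^{t\xi},\qquad I(y)=\sup_t\{ty-\psi(t)\},\qquad g(t)=\frac{2\psi(t)}{t^2},\quad g(0)=1.$$

Then $\kappa=\sup g\in[1,\infty]$. It is finite exactly when $\xi$ is sub-Gaussian, and in that case $g$ is continuous. We set $c(\infty)=\infty$. The function $c$ is strictly increasing on $[1,\infty]$, with $c(1)=2$.

The function $I$ is convex and $I(0)=0$, so $I(\lambda y)\le\lambda I(y)$ for $0<\lambda\le1$. If $\xi$ is bounded, then $I=\infty$ outside the convex hull of its support, $\psi'$ maps $\mathbb R$ onto the interior of that hull, and

$$I(\psi'(t))=t\psi'(t)-\psi(t)=\int_0^t s\psi''(s)\,ds.\tag{2.1}$$

## 3 Main Results

The first two theorems concern the following range of sizes.

**Assumption 1.** The integer $m=m(p)$ satisfies $m/\log p\to\infty$ and $m/p\to0$.

### 3.1 The general case

**Theorem 1.** *Suppose Assumption 1 holds. Then, for every law of $\xi$ with mean 0 and variance 1,*

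$$\frac{T_{m,p}}{\sqrt{m\log(p/m)}}\to c(\kappa),\qquad \frac{V_{m,p}}{\sqrt{m\log(p/m)}}\to-c(\kappa)$$

*in probability.*

**Remark 1.** The Gaussian, Rademacher and uniform laws have $\kappa=1$. The centered and standardized adjacency matrix of the random graph $G(p,q)$, with fixed $q\ne1/2$, has

$$\kappa=\frac{1-2q}{2q(1-q)\log((1-q)/q)}>1;$$

see Buldygin and Moskvichova (2013). For $q=0.1$ the limit is about $2.318$.

For $\eta\le2$ and $m\to\infty$, the bound (1.1) is $(2+o(1))\sqrt{m\log p}$. It remains valid for $m=o(p)$ when $\kappa=1$, by Lemma 1 below. The next corollary shows that it fails for every other law.

**Corollary 1.**

*(i) If $\kappa>1$ and $m=\lfloor p^\delta\rfloor$ with $0<\delta<(1-1/\kappa)^2$, then $T_{m,p}/\sqrt{m\log p}\to c(\kappa)\sqrt{1-\delta}>2$ in probability.*

*(ii) For every $k\ge2$ and $C<\infty$, there is a finitely supported law with the same first $k$ moments as $N(0,1)$ and with $c(\kappa)>C$.*

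For Gaussian entries and $m=\lfloor\rho p\rfloor$, Dong et al. (2026, Theorem 5) proved that $T_{m,p}/\sqrt p$ converges in probability to a constant $\mathcal E(\rho)$, and that $\mathcal E(\rho)\sim2\sqrt{\rho\log(1/\rho)}$ as $\rho\downarrow0$. The value $\mathcal E(1)=2$ is universal among sub-Gaussian laws. For small $\rho$ this is no longer so.

**Corollary 2.** *Let $\kappa<\infty$ and $m=\lfloor\rho p\rfloor$. For every $\varepsilon>0$,*

$$\lim_{\rho\downarrow0}\limsup_{p\to\infty}\mathbb P\left(\left|\frac{T_{m,p}}{\sqrt{p\rho\log(1/\rho)}}-c(\kappa)\right|>\varepsilon\right)=0.$$

*If moreover $\kappa>1$, then for every sufficiently small fixed $\rho>0$, $T_{m,p}/\sqrt p$ does not converge in probability to $\mathcal E(\rho)$.*

### 3.2 The maximizing eigenvector

For $\kappa<\infty$, let

$$a_*=\frac{\kappa-1}{2\kappa-1},\qquad b_*=1-a_*=\frac{\kappa}{2\kappa-1}.$$

Let $u\in\Sigma_m$ be any random vector with $u^\top Wu=T_{m,p}-o_p(\sqrt{mL})$, such as a leading eigenvector of a maximizing minor. Write $u_1^*\ge u_2^*\ge\cdots$ for the absolute values of its coordinates.

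**Theorem 2.** *Suppose Assumption 1 holds and $\kappa<\infty$.*

*(i) For every integer sequence $r$ with $L\ll r\ll m$, we have $\sum_{i\le r}(u_i^*)^2\to a_*$ in probability.*

*(ii) Suppose also that $\xi$ is bounded, $\kappa>1$, and all maximizers of $g$ have the same absolute value $t_*$. Let*

$$h=\left\lceil\frac{4(\kappa-1)}{\kappa(2\kappa-1)t_*^2}\,L\right\rceil.$$

*Then, in probability,*

$$\sum_{i\le h}\Big(u_i^*-\sqrt{a_*/h}\Big)^2+\sum_{h<i\le m}\Big(u_i^*-\sqrt{b_*/m}\Big)^2\to0.$$

Part (ii) applies to $G(p,q)$ with $q\neq1/2$, for which $g$ has a unique maximizer (Cook et al. 2023, Example 2.2).

### 3.3 The logarithmic case

We now show what happens for bounded entries when the first condition in Assumption 1 fails. For $\gamma>0$ and $d\ge1$, let $\mathcal K_d(\gamma)$ be the set of symmetric $d\times d$ matrices $K$ such that

$$\frac{\gamma}{2d}\sum_{k,l\in A}I(K_{kl})\le|A|\qquad\text{for all }A\subset[d].\tag{3.1}$$

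Define

$$\Lambda(\gamma)=\sup_{d\ge1}\ \sup_{K\in\mathcal K_d(\gamma)}\frac{\lambda_1(K)}d,\qquad \Phi(\gamma)=\sqrt\gamma\,\Lambda(\gamma),\qquad\Phi(0)=0.$$

**Theorem 3.** *Suppose $|\xi|\le M$, $m\to\infty$ and $m/\log p\to\gamma\in[0,\infty)$. Then $T_{m,p}/\sqrt{m\log(p/m)}\to\Phi(\gamma)$ in probability. Moreover:*

*(i) $\Phi(\gamma)\le\min\{M\sqrt\gamma,\,2\sqrt\kappa\}$, and $\Phi(\gamma)\to c(\kappa)$ as $\gamma\to\infty$;*

*(ii) if $g(t_*)=\kappa$ for some $t_*>0$, then $\Phi\big(4/(\kappa t_*^2)\big)=2\sqrt\kappa$.*

**Remark 2.** Replacing $\xi$ by $-\xi$ gives the limit for $-V_{m,p}$. If $\xi$ is bounded and $\kappa>1$, then $g$ vanishes at infinity, so (ii) applies to $\xi$ or to $-\xi$. Since $2\sqrt\kappa>c(\kappa)$, the corresponding limit is not monotone in $\gamma$. Together with Lemma 1, and with Theorem 1 when $\kappa=1$, this shows the following for every bounded law. The least $C$ such that

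$$\max\{T_{m,p},-V_{m,p}\}\le(C+o_p(1))\sqrt{m\log(p/m)}$$

for all sequences $m\to\infty$ with $m=o(p)$ is $C=2\sqrt\kappa$.

**Remark 3.** We do not determine the growth rate when $\kappa=\infty$, the limit for unbounded entries when $m=O(\log p)$, or the limit at a fixed ratio $m/p$.

## 4 Technical Proofs

If $m\to\infty$ and $m=o(p)$, then $\log p=o(mL)$, as one sees by treating $m\le\sqrt p$ and $m>\sqrt p$ separately. Since $\max_i|w_{ii}|=O_p(\sqrt{\log p})$, deleting the diagonal changes $u^\top Wu$ by $o_p(\sqrt{mL})$, uniformly over unit vectors. We therefore assume that the diagonal is zero. As $\xi$ and $-\xi$ have the same $\kappa$, it suffices to treat $T_{m,p}$.

We will repeatedly use that, for a symmetric matrix $A$,

$$|u^\top Au-v^\top Av|\le2\|A\|\,\|u-v\|\qquad\text{if }\|u\|,\|v\|\le1.\tag{4.1}$$

The proofs rest on two lemmas. The first is the net argument of Hu et al. (2023), applied to sub-Gaussian entries.

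**Lemma 1.** *Let $\kappa<\infty$, $k\to\infty$ and $k=o(p)$. With high probability,*

$$\max_{|S|=k}\|W_S\|\le(2\sqrt\kappa+o(1))\sqrt{k\log(p/k)}.$$

*Proof.* Let $L_k=\log(p/k)$. For each $S$ of size $k$, choose a $(1/L_k)$-net of the unit sphere of $\mathbb R^S$ with at most $(1+2L_k)^k$ points. The union $\mathcal N_k$ of these nets satisfies

$$\log|\mathcal N_k|\le k\log(ep/k)+k\log(1+2L_k)=(1+o(1))kL_k.\tag{4.2}$$

For a unit vector $v$,

$$\log\mathbb Ee^{\theta v^\top Wv}=\sum_{i<j}\psi(2\theta v_iv_j)\le\kappa\theta^2.$$

Hence $\mathbb P(|v^\top Wv|>x)\le2e^{-x^2/(4\kappa)}$. Take $x^2=4\kappa(\log|\mathcal N_k|+k)$. With probability at least $1-2e^{-k}$, we have $|v^\top Wv|\le x$ on all of $\mathcal N_k$. Then (4.1) gives $\|W_S\|\le x/(1-2/L_k)$ for every $S$. ∎

The second lemma says that a prescribed pattern of means can be realized, as far as the top eigenvalue is concerned, if no subset of indices is too expensive.

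**Lemma 2.** *Let $|\xi|\le M$, $m\to\infty$ and $N=\lfloor p/m\rfloor\to\infty$, and fix $t_0<\infty$. Let $K$ be a deterministic symmetric $m\times m$ matrix with zero diagonal and with $K_{ij}=\psi'(t_{ij})$, $|t_{ij}|\le t_0$, for $i<j$. Suppose that*

$$\sum_{i<j,\ i,j\in R}I(K_{ij})\le|R|\log N\qquad\text{for all }R\subset[m].\tag{4.3}$$

*Then, with high probability, $T_{m,p}\ge\lambda_1(K)-C\sqrt m\,(\log N)^{1/4}$, where $C$ depends only on $t_0$ and the law of $\xi$.*

*Proof.* Choose $m$ disjoint groups of $N$ indices in $[p]$. Let $\pi$ range over the $N^m$ maps that send each $i\in[m]$ into the $i$th group. Put

$$\ell_{\pi,R}=\sum_{i<j,\ i,j\in R}\big[t_{ij}w_{\pi(i)\pi(j)}-\psi(t_{ij})\big],\qquad \ell_\pi=\ell_{\pi,[m]}.$$

Let $\mathbb P_\pi$ have density $e^{\ell_\pi}$ with respect to $\mathbb P$. Under $\mathbb P_\pi$ the entries remain independent and bounded by $M$, and $w_{\pi(i)\pi(j)}$ has mean $K_{ij}$. By (2.1) and (4.3), the mean of $\ell_{\pi,R}$ is at most $|R|\log N$.

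Since $\psi''$ is bounded away from 0 on $[-t_0,t_0]$, (2.1) and (4.3) also give $\sum_{i<j}t_{ij}^2\le C_1m\log N$. By Hoeffding's inequality, with $z=C_2m\sqrt{\log N}$ and $C_2$ large,

$$\mathbb P_\pi(\ell_{\pi,R}>|R|\log N+z)\le\exp\Big(-\frac{z^2}{2M^2C_1m\log N}\Big)\le2^{-m-2}.$$

Let $x$ be a leading unit eigenvector of $K$. Under $\mathbb P_\pi$, the sum $Y_\pi=\sum_{i\ne j}x_ix_jw_{\pi(i)\pi(j)}$ has mean $\lambda_1(K)$ and variance at most $2M^2$. Define

$$E_\pi=\{Y_\pi\ge\lambda_1(K)-3M\}\cap\bigcap_{R\subset[m]}\{\ell_{\pi,R}\le|R|\log N+z\}.$$

Chebyshev's inequality and a union bound give $\mathbb P_\pi(E_\pi)\ge1/2$. Hence $Z=N^{-m}\sum_\pi e^{\ell_\pi}\mathbf 1_{E_\pi}$ satisfies $\mathbb EZ\ge1/2$.

Now let $\pi$ and $\pi'$ agree exactly on $R$. The sums $\ell_\pi$ and $\ell_{\pi'}-\ell_{\pi',R}$ involve disjoint sets of entries, and their exponentials have mean 1. Therefore

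$$\mathbb E\big[e^{\ell_\pi+\ell_{\pi'}}\mathbf 1_{E_\pi\cap E_{\pi'}}\big]\le N^{|R|}e^z\,\mathbb E\big[e^{\ell_\pi}e^{\ell_{\pi'}-\ell_{\pi',R}}\big]=N^{|R|}e^z.$$

Given $\pi$ and $R$, there are at most $N^{m-|R|}$ choices of $\pi'$. Thus $\mathbb EZ^2\le2^me^z$. Since $T_{m,p}\ge Y_\pi$ for every $\pi$,

$$\mathbb P(T_{m,p}\ge\lambda_1(K)-3M)\ge\mathbb P(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge2^{-m-2}e^{-z}.\tag{4.4}$$

Finally, $T_{m,p}$ is a convex $\sqrt2$-Lipschitz function of the independent variables $w_{ij}\in[-M,M]$, $i<j$. If $\mu$ is its median, the convex concentration inequality of Talagrand (1996) gives

$$\mathbb P(|T_{m,p}-\mu|\ge y)\le4e^{-y^2/(32M^2)}\qquad(y>0).$$

Comparison with (4.4) shows that $\mu\ge\lambda_1(K)-C_3\sqrt m(\log N)^{1/4}$. Taking $y=\sqrt m$ completes the proof. ∎

### 4.1 Proof of Theorem 1

**Step 1: the upper bound.** We may assume $\kappa<\infty$. Put

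$$f=\frac{\kappa^2}{2\kappa-1},\qquad\theta=\sqrt{mL/f},$$

so that $c(\kappa)=2\sqrt f$. Fix any integer sequence $r$ with $L\ll r\ll m$, which exists by Assumption 1. Let $r'=\max\{r,\lceil m\sqrt{L/r}\rceil\}$. Then $r'=o(m)$ and $rr'/(mL)\to\infty$.

For $v\in\mathcal N_m$, order the coordinates by decreasing absolute value, breaking ties by index. Let $H_0$ consist of the first $r$ indices, $H_1$ of the next $r'-r$, and $B$ of the rest. Put $H=H_0\cup H_1$, and let $v_H$ agree with $v$ on $H$ and vanish elsewhere. Let $a_0,a_1,b$ be the sums of $v_i^2$ over $H_0,H_1,B$.

The variable $Q(v)=v^\top Wv-v_H^\top Wv_H$ satisfies

$$\log\mathbb Ee^{\theta Q(v)}=\theta^2F(v),\qquad F(v)=\sum_{i\ne j,\ \{i,j\}\not\subset H}v_i^2v_j^2\,g(2\theta v_iv_j).$$

By Markov's inequality and a union bound, with probability at least $1-e^{-m}$,

$$\theta Q(v)\le\theta^2F(v)+\log|\mathcal N_m|+m\qquad\text{for all }v\in\mathcal N_m.\tag{4.5}$$

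If $i\notin H_0$ and $j\in B$, then $|2\theta v_iv_j|\le2\theta/\sqrt{rr'}\to0$. On such pairs $g(2\theta v_iv_j)=1+o(1)$ uniformly. For the pairs in $H_0\times B$, define

$$D(v)=\sum_{i\in H_0,\ j\in B}v_i^2v_j^2\,[\kappa-g(2\theta v_iv_j)]\ge0.$$

Then, uniformly in $v$,

$$F(v)\le b^2+2a_1b+2\kappa a_0b-2D(v)+o(1).$$

Using $a_0=1-b-a_1$ and completing the square, we can write this as $F(v)\le f-\Delta(v)+o(1)$, where

$$\Delta(v)=(2\kappa-1)(b-b_*)^2+2(\kappa-1)a_1b+2D(v)\ge0.\tag{4.6}$$

Since $r'=o(m)$,

$$r'\log(p/r')=r'L+r'\log(m/r')=o(mL).$$

Lemma 1 with $k=r'$ therefore shows that, with high probability, $|v_H^\top Wv_H|=o(\sqrt{mL})$ uniformly in $v$.

Every $u\in\Sigma_m$ is within $1/L$ of a point $v=v(u)\in\mathcal N_m$ such that $u$ and $v$ are supported in a common set of size $m$. By (4.1) and Lemma 1 with $k=m$, their quadratic forms differ by $o(\sqrt{mL})$. Combining these estimates with (4.2) and (4.5), we find that with high probability

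$$\frac{u^\top Wu}{\sqrt{mL}}\le2\sqrt f-\frac{\Delta(v(u))}{\sqrt f}+o(1)\qquad\text{uniformly in }u\in\Sigma_m.\tag{4.7}$$

This proves the upper bound.

**Step 2: the lower bound for bounded $\xi$.** Let $N=\lfloor p/m\rfloor$, so that $\log N\sim L$. Suppose first that $\kappa>1$. Fix $t\ne0$ with $\kappa':=g(t)>1$, and let $y=\psi'(t)\ne0$. By (2.1),

$$I(y)=ty-\frac{\kappa't^2}2\le\frac{y^2}{2\kappa'}.$$

Fix $\varepsilon\in(0,1)$ and put

$$s=\frac{2(\kappa'-1)}{2\kappa'-1},\qquad h_0=\Big\lfloor\frac{2\kappa's\log N}{y^2}\Big\rfloor,\qquad\tau=2(1-\varepsilon)\sqrt{\frac{(1-s)\log N}m}.$$

By Assumption 1, $h_0=o(m)$ and $\tau\to0$. Also $h_0I(y)\le s\log N$. For large $p$, (2.1) gives

$$I(\psi'(\tau))=(1+o(1))\frac{\tau^2}2\le\frac{2(1-s)\log N}m.$$

Call the first $h_0$ elements of $[m]$ hubs and the others the bulk. Set $t_{ij}=0$ between two hubs, $t_{ij}=t$ between a hub and a bulk index, and $t_{ij}=\tau$ between two bulk indices. If $R$ contains $k$ bulk indices, the left side of (4.3) is at most

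$$kh_0I(y)+\frac{k^2}2I(\psi'(\tau))\le ks\log N+k(1-s)\log N\le|R|\log N.$$

So Lemma 2 applies, and its error term is $o(\sqrt{mL})$.

On the span of the normalized indicator vectors of the hubs and of the bulk, $K$ acts as

$$\begin{pmatrix}0&y\sqrt{h_0(m-h_0)}\\ y\sqrt{h_0(m-h_0)}&(m-h_0-1)\psi'(\tau)\end{pmatrix}.$$

After division by $\sqrt{mL}$, this matrix converges to

$$\begin{pmatrix}0&\pm\sqrt{2\kappa's}\\ \pm\sqrt{2\kappa's}&2(1-\varepsilon)\sqrt{1-s}\end{pmatrix},$$

where $\pm$ is the sign of $y$. As $\varepsilon\downarrow0$, the top eigenvalue of the limit tends to

$$\sqrt{1-s}+\sqrt{1-s+2\kappa's}=\frac1{\sqrt{2\kappa'-1}}+\sqrt{2\kappa'-1}=c(\kappa').$$

Letting $\kappa'$ approach $\kappa$ proves the lower bound. If $\kappa=1$, the same construction with $s=h_0=0$ gives the value 2.

**Step 3: the lower bound for arbitrary $\xi$.** Take successively finer finite partitions of $\mathbb R$ into intervals that together generate the Borel sets. Let $\xi_n=\phi_n(\xi)$ be the conditional expectation of $\xi$ given its cell in the $n$th partition. Then $\xi_n$ is centered and takes finitely many values.

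By martingale convergence, $\xi_n\to\xi$ almost surely and in $L^2$. Hence $\sigma_n^2=\mathbb E\xi_n^2\to1$. By Fatou's lemma, the variance proxy $\kappa_n$ of $\xi_n/\sigma_n$ satisfies $\liminf\kappa_n\ge\kappa$, including when $\kappa=\infty$.

Fix a large $n$, and let $W'$ have zero diagonal and off-diagonal entries $\phi_n(w_{ij})$. Choose $u\in\Sigma_m$ maximizing $u^\top W'u$, as a function of $W'$ alone. By Step 2,

$$u^\top W'u\ge(\sigma_nc(\kappa_n)-o_p(1))\sqrt{mL}.$$

Given the cells of all the entries, the entries of $W-W'$ above the diagonal are independent and centered. Their variances are at most $\nu_n<\infty$, the largest variance of $\xi$ conditioned on a cell of positive probability. Thus $u^\top(W-W')u$ has conditional mean 0 and conditional variance at most $2\nu_n$. It follows that $T_{m,p}\ge u^\top W'u-O_p(1)$. Letting $n\to\infty$ finishes the proof. ∎

### 4.2 Proof of Theorem 2

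Let $v=v(u)$ be as in Step 1 above. Theorem 1 and (4.7) give $\Delta(v)\to0$ in probability. By (4.6),

$$b\to b_*,\qquad(\kappa-1)a_1\to0,\qquad D(v)\to0.$$

If $\kappa=1$, then $b_*=1$ and so $a_0\to0=a_*$. If $\kappa>1$, then $a_1\to0$ and so $a_0\to a_*$. The map $u\mapsto u^*$ is a Euclidean contraction and $\|u-v\|\le1/L$. This proves (i).

For (ii), realize all the matrices on one probability space. It suffices to show that every subsequence has a further subsequence along which the conclusion holds almost surely. We may therefore assume that the following hold almost surely: the limits above, the near-optimality of $u$, the bound of Lemma 1, and Theorem 1 for $m$ and for each size $m_k=\lfloor(1-1/k)m\rfloor$, $k\ge3$. Fix an outcome for which they hold.

Draw $i\in H_0$ and $j\in B$ independently, with probabilities $v_i^2/a_0$ and $v_j^2/b$. The function $g$ is continuous, vanishes at infinity, and equals $\kappa$ only where $|t|=t_*$. Hence $D(v)\to0$ implies that $2\theta|v_iv_j|\to t_*$ in probability with respect to this draw.

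By Fubini's theorem, there is a possible value $\beta=\beta(p)$ of $|v_j|$ such that $2\theta|v_i|\beta\to t_*$ in probability. Put $\alpha=t_*/(2\theta\beta)$. Then $|v_i|/\alpha\to1$, and consequently $|v_j|/\beta\to1$, in probability.

So there are sets $J_0\subset H_0$ and $J\subset B$ that together carry all but $o(1)$ of the squared norm of $v$, such that $|v_i|\sim\alpha$ uniformly on $J_0$ and $|v_j|\sim\beta$ uniformly on $J$. In particular,

$$|J_0|\alpha^2\to a_*,\qquad|J|\beta^2\to b_*.$$

We claim that $|J|/m\to1$. Otherwise $|J_0\cup J|\le m_k$ for some $k$ along a subsequence, because $|J_0|\le r=o(m)$. Restricting $v$ to $J_0\cup J$ and using (4.1) then gives $T_{m_k,p}\ge(c(\kappa)-o(1))\sqrt{mL}$. This contradicts $T_{m_k,p}\sim c(\kappa)\sqrt{(1-1/k)mL}$.

Thus $\beta^2\sim b_*/m$, and

$$|J_0|\sim\frac{a_*}{\alpha^2}=\frac{4a_*\theta^2\beta^2}{t_*^2}\sim\frac{4a_*b_*L}{ft_*^2}\sim h.$$

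Hence $v^*$, and therefore $u^*$, is within $o(1)$ of the vector with $h$ coordinates equal to $\sqrt{a_*/h}$ followed by $m-h$ coordinates equal to $\sqrt{b_*/m}$. ∎

### 4.3 Proof of Theorem 3

Here $L\sim\log p$. The case $\gamma=0$ follows from $\|W_S\|\le Mm$. For $\gamma>0$ we must show that $T_{m,p}/m\to\Lambda(\gamma)$. Note that $\Lambda(\gamma)\ge0$. Fix $d\ge1$ and $\varepsilon\in(0,1/2)$, and put $n=\lfloor m/d\rfloor$.

**The upper bound.** For disjoint sets $S_1,\dots,S_d$ of size $n$, let $\bar w_{kl}$ be the average of the off-diagonal entries in $S_k\times S_l$. It is an average of $n_{kl}$ independent entries, where $n_{kl}=n^2$ for $k\ne l$ and $n_{kk}=\binom n2$.

The Chernoff bounds for the two tails give $\mathbb P(n_{kl}I(\bar w_{kl})>x)\le2e^{-x}$. Integrating, we obtain

$$\mathbb E\exp\{(1-\varepsilon)n_{kl}I(\bar w_{kl})\}\le2/\varepsilon.$$

For a nonempty $A\subset[d]$, there are at most $p^{n|A|}$ choices of $(S_k)_{k\in A}$. By Markov's inequality, outside an event of probability at most $2^d(2/\varepsilon)^{d^2}e^{-n}$, all $A$ and all choices satisfy

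$$(1-\varepsilon)\binom n2\sum_{k,l\in A}I(\bar w_{kl})\le(1-\varepsilon)\sum_{k\le l,\ k,l\in A}n_{kl}I(\bar w_{kl})\le n|A|(\log p+1).$$

Since $n/\log p\to\gamma/d$, convexity of $I$ shows that $(1-2\varepsilon)\bar w\in\mathcal K_d(\gamma)$ for large $p$. Thus, with high probability, every such $\bar w$ satisfies

$$\lambda_1(\bar w)\le\frac{d\Lambda(\gamma)}{1-2\varepsilon}.\tag{4.8}$$

Let $W_S$ attain $T_{m,p}$, with leading unit eigenvector $u$, and suppose $T_{m,p}>\varepsilon m$. The eigenvalue equation gives $\|u\|_\infty\le M/(\varepsilon\sqrt m)$. Order the coordinates of $u$ by value, and divide the first $dn$ into consecutive blocks $S_1,\dots,S_d$. Let $\bar u$ equal the block average on each block and 0 on the remaining coordinates. Then $\|\bar u\|\le1$. The oscillations of $u$ on the blocks sum to at most $2\|u\|_\infty$, so

$$\|u-\bar u\|^2\le(4n+d)\|u\|_\infty^2\le\frac{4M^2}{\varepsilon^2d}+o(1).$$

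Also $\bar u^\top W_S\bar u\le n\max\{\lambda_1(\bar w),0\}+M$, where the last term accounts for the zero diagonal. By (4.1), (4.8) and $\|W_S\|\le Mm$, with high probability

$$\frac{T_{m,p}}m\le\max\Big\{\varepsilon,\ \frac{\Lambda(\gamma)}{1-2\varepsilon}+\frac{4M^2}{\varepsilon\sqrt d}+o(1)\Big\}.$$

Let $d\to\infty$ and then $\varepsilon\downarrow0$.

**The lower bound.** Let $K\in\mathcal K_d(\gamma)$. Each $I(K_{kl})$ is finite, so $(1-\varepsilon)K_{kl}=\psi'(t_{kl})$ for some real $t_{kl}$. Form $d$ disjoint blocks of size $n$ in $[m]$. Give a pair of distinct indices in blocks $k$ and $l$ the parameter $t_{kl}$, and give all other pairs the parameter 0.

The function

$$x\mapsto\frac\gamma{2d}\sum_{k,l}x_kx_lI(K_{kl})-\sum_kx_k$$

is convex in each coordinate separately. By (3.1) it is nonpositive at the vertices of $[0,1]^d$, and hence on the whole cube. If $R$ contains $nx_k$ indices of block $k$, the left side of (4.3) is therefore at most

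$$(1-\varepsilon)\frac{n^2}2\sum_{k,l}x_kx_lI(K_{kl})\le(1-\varepsilon)\frac m\gamma|R|\le|R|\log\lfloor p/m\rfloor$$

for large $p$. The resulting $m\times m$ matrix of means has top eigenvalue at least $(1-\varepsilon)n\lambda_1(K)-M$. Lemma 2 gives

$$T_{m,p}/m\ge(1-\varepsilon)\lambda_1(K)/d-o_p(1).$$

Taking the supremum over $\varepsilon$, $K$ and $d$ proves the convergence.

**Properties of $\Phi$.** If $K\in\mathcal K_d(\gamma)$, then $|K_{kl}|\le M$, so $\Lambda(\gamma)\le M$. From $\psi(t)\le\kappa t^2/2$ we get $I(y)\ge y^2/(2\kappa)$. Taking $A=[d]$ in (3.1) then gives

$$\lambda_1(K)^2\le\sum_{k,l}K_{kl}^2\le4\kappa d^2/\gamma.$$

This proves the inequality in (i).

Next let $\gamma_k\to\infty$. Choose $p_k$ increasing so fast that $m_k=\lceil\gamma_k\log p_k\rceil\le\sqrt{p_k}$ and the normalized $T_{m_k,p_k}$ is within $1/k$ of $\Phi(\gamma_k)$ with probability at least $1-1/k$. These sizes satisfy Assumption 1, so Theorem 1 gives $\Phi(\gamma_k)\to c(\kappa)$.

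For (ii), the nonnegative function $\kappa t^2/2-\psi(t)$ vanishes at $t_*$. Hence $\psi'(t_*)=\kappa t_*$ and $I(\kappa t_*)=\kappa t_*^2/2$. When $\gamma=4/(\kappa t_*^2)$, the $1\times1$ matrix $(\kappa t_*)$ satisfies (3.1). Therefore $\Phi(\gamma)\ge\sqrt\gamma\,\kappa t_*=2\sqrt\kappa$, and (i) gives equality. ∎

## Supplementary Materials

### S1. Proof of Corollary 1

For (i), Assumption 1 holds and $L\sim(1-\delta)\log p$, so Theorem 1 gives the limit. If $\kappa<\infty$, the inequality $c(\kappa)^2(1-\delta)>4$ is equivalent to $\delta<(1-1/\kappa)^2$. If $\kappa=\infty$, the limit is infinite.

For (ii), start from the Gauss–Hermite quadrature rule for $N(0,1)$ with $k+1$ nodes. Its weights are positive, and it reproduces the Gaussian moments of orders $0,\dots,k$.

Add an atom of mass $R^{-k-1}$ at a large point $R$. This changes each of those moments by at most $1/R$. The Vandermonde matrix of the nodes is invertible, so the moments can be restored by changing the weights by $O(1/R)$. For large $R$ the weights remain positive, and we obtain a finitely supported probability law with the required moments.

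For this law, $\psi(t)\ge tR-(k+1)\log R$. Taking $t=2(k+1)(\log R)/R$ gives

$$\kappa\ge g(t)\ge\frac{R^2}{2(k+1)\log R},$$

which tends to infinity with $R$. ∎

### S2. Proof of Corollary 2

Suppose the first assertion fails. Then there are $\delta>0$, $\rho_k\downarrow0$ and $p_k\uparrow\infty$ such that $\rho_kp_k\ge k\log p_k$ and the displayed probability exceeds $\delta$ at $(\rho_k,p_k)$. The sizes $m_k=\lfloor\rho_kp_k\rfloor$ satisfy Assumption 1, and

$$m_k\log(p_k/m_k)\sim p_k\rho_k\log(1/\rho_k).$$

This contradicts Theorem 1.

If $\kappa>1$, take $\varepsilon=(c(\kappa)-2)/3$. For all small $\rho$, we have $\mathcal E(\rho)<(2+\varepsilon)\sqrt{\rho\log(1/\rho)}$. For all small $\rho$, the first assertion also gives

$$\liminf_{p\to\infty}\mathbb P\Big(T_{m,p}/\sqrt p\ge(2+2\varepsilon)\sqrt{\rho\log(1/\rho)}\Big)\ge\frac12.$$

Hence $T_{m,p}/\sqrt p$ does not converge in probability to $\mathcal E(\rho)$. ∎
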